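# A Phase Transition in Riemannian Diffusion Adaptation: Exact Performance of High-Dimensional PCA on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian diffusion adaptation lets networked agents learn a manifold-valued parameter from streaming data. On positively curved manifolds, its known rates are upper bounds that hold inside a small convex region, and they do not determine what an agent gains by cooperating. This work computes that gain exactly for online principal component analysis on the Grassmann manifold. The setting is a high-dimensional spiked model with a weak signal, a random initial point, and an arbitrary connected undirected graph. Two log-determinant convex programs give a sharp threshold for learning, the learning time, and the steady-state error of every agent. A network of identical agents learns as fast as a fusion center that receives $\Gamma$ samples per iteration, where $\Gamma$ is the top eigenvalue of a correlation matrix determined by the graph. Small effective resistance makes $\Gamma$ proportional to the number of agents, whereas $\Gamma$ stays bounded on sensor networks in the plane, whatever their size. On grids of dimension at least three, the gain changes from bounded to linear at a critical step size given by Pólya's return probability.

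## 1. Introduction

Consider $K$ agents that cooperate over a graph to solve the principal component analysis (PCA) problem on the Grassmann manifold $\mathcal G_n^p$:

$$\min_{U\in\mathcal G_n^p}\ \frac1K\sum_{k=1}^K J_k(U),\qquad J_k(U)=-\tfrac12\,\mathbb E\|U^T x_k\|^2. \tag{1}$$

Agent $k$ receives one realization of $x_k\in\mathbb R^n$ per iteration. Wang et al. (2025a) proposed Riemannian diffusion adaptation for such problems. Each agent takes a stochastic gradient step of size $\mu$, and then a step of size $\alpha$ toward its neighbors. In their experiments, the error settles strictly between those of the non-cooperative and centralized solutions.

Euclidean diffusion theory answers the resulting questions with formulas: which step sizes work, how fast the network learns, and at what error it settles (Sayed, 2014). The existing Riemannian theory cannot do so for (1). It confines the iterates to a convex region around the optimum, while a random point of $\mathcal G_n^p$ lies at nearly maximal distance from the optimum when $n$ is large. It also treats disagreement as a small error. In high dimension, gradient noise can hold neighbors at an angle of order one, and the nonlinearity of the manifold then enters at leading order.

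We solve this nonlinear regime for the spiked Gaussian model. The contributions are as follows:

1. **Exact performance on every graph:** We obtain a sharp threshold for learning, the learning time with its exact constant, and the steady-state error of each agent (Theorem 5.11). The subspace dimension $p$ is arbitrary, and the agents may have different signal strengths. For a common signal strength $\omega$, the network learns if and only if $\mu<2\Gamma\omega/n$, and it then does so at iteration
$$(1+o(1))\,\frac{\log n}{2\mu\omega-\mu^2n/\Gamma}.$$
The *cooperation gain* $\Gamma\in(1,K)$ is computed by a convex program. When the threshold fails, no fusion of the agents' estimates recovers the signal (Corollary 5.12).

2. **Role of the topology:** The gain is linear in $K$ once $\alpha/(\mu^2n)$ exceeds the largest effective resistance of the graph. For vertex-transitive networks with weights bounded below, bounded resistance is also necessary. On sensor networks in the plane, the gain is bounded independently of $K$ for every choice of weights (Theorem 5.10).

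3. **Application to rings and grids:** We compute the limiting gain in every dimension and locate the critical step size at which it becomes linear (Theorem 6.2).

## 2. Related work

This section reviews results on decentralized learning, followed by the two lines of work from which the analysis borrows.

**Decentralized learning in Euclidean spaces:** With fixed combination weights and $\mu\to0$, diffusion attains the centralized error (Sayed, 2014). Standard finite-time bounds depend on the spectral gap (Koloskova et al., 2020). The closest work in spirit is that of Vogels et al. (2022). They solve an isotropic quadratic model and find that an "effective number of neighbors", evaluated self-consistently, replaces $K$. Our $\Gamma$ plays this role for a non-convex problem with a nonlinear combination step.

**Decentralized optimization on manifolds:** The combination step goes back to Tron et al. (2013). Riemannian diffusion has been analyzed for geodesically convex costs (Wang et al., 2025a; Nguyen & Uribe, 2026a) and for non-convex costs (Wang et al., 2025b). Nguyen & Uribe (2026b) treat exact Fréchet averaging. These works give upper bounds on convex domains of restricted diameter. Curvature-independent bounds are available on Hadamard manifolds (Cai et al., 2026), a class that excludes $\mathcal G_n^p$. For PCA, there are also upper bounds based on repeated consensus steps or exact averaging (Chen et al., 2021; Raja & Bajwa, 2022). To our knowledge, no exact threshold, learning time or steady-state error was previously known in the regime studied here.

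**Online PCA in high dimension:** For a single learner, scaling limits and the step-size threshold were obtained by Wang & Lu (2016) and Wang et al. (2018). Ben Arous et al. (2021; 2022) studied limits of summary statistics and the escape from a random start. Dey (2026) found the sharp $n\log n$ learning time of Oja's algorithm. Our reduction to a differential equation follows this approach. The new difficulty is the global analysis of the resulting matrix equation on an arbitrary graph.

**Spin models on graphs:** Program (7) below is a geodesic version of the free energy of the $O(n)$ model at $n=\infty$ (Berlin & Kac, 1952; Burioni et al., 1998; Titov & Trombettoni, 2025). The link between order and transience is classical in that field (Mermin & Wagner, 1966; Burioni et al., 1999), and Section 6.2 adapts the Berlin–Kac computation. Lemma 5.8 uses the diamagnetic inequality of Brydges et al. (1979). A different phase transition among coupled learners was predicted from a coarse-grained model by Arola-Fernández & Lacasa (2023).

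## 3. Background

We recall the geometry of $\mathcal G_n^p$; see Edelman et al. (1998). Matrix norms are Frobenius norms.

A point is represented by a *frame* $U\in\mathbb R^{n\times p}$ with $U^TU=I$, and a *tangent vector* by a matrix $\xi$ with $U^T\xi=0$. For two frames, let $A=U^TU'=O_1\cos\Theta\,O_2^T$ be a singular value decomposition. The diagonal matrix $\Theta$ holds the *principal angles*, and $d(U,U')=\|\Theta\|$. For invertible $A$,

$$\exp_U^{-1}(U')=(U'-UA)\,\Phi(A)^T,\qquad \Phi(A)\triangleq O_1\frac{\Theta}{\sin\Theta}O_2^T. \tag{2}$$

For singular $A$ we set $\exp_U^{-1}(U')=0$. The function $\arccos^2$ continues analytically past $1$. Hence $\frac12\|\Theta\|^2=\frac12\operatorname{tr}\arccos^2\sqrt{A^TA}$ is analytic on the invertible matrices, with gradient $-\Phi(A)$.

We write $\mathcal R_U(\xi)$ for either the exponential map or the polar retraction $(U+\xi)(I+\xi^T\xi)^{-1/2}$. Uniformly in $n$, both satisfy

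$$\mathcal R_U(\xi)=U+\xi-\tfrac12U\xi^T\xi+O(\|\xi\|^3). \tag{3}$$

The results therefore cover both the algorithm analyzed by Wang et al. (2025a) and the one they implement.

## 4. The algorithm and two convex programs

Let $C=[c_{k\ell}]$ be the weight matrix. Write $\ell\sim k$ when $\ell\ne k$ and $c_{k\ell}>0$. For problem (1), Riemannian diffusion adaptation reads

$$\phi_{k,t}=\mathcal R_{U_{k,t-1}}\big(\mu(I-U_{k,t-1}U_{k,t-1}^T)\,x_{k,t}x_{k,t}^TU_{k,t-1}\big), \tag{4}$$

$$U_{k,t}=\mathcal R_{\phi_{k,t}}\Big(\alpha\sum_{\ell\sim k}c_{k\ell}\exp^{-1}_{\phi_{k,t}}(\phi_{\ell,t})\Big). \tag{5}$$

Step (5) descends the penalty $P=\frac12\sum_k\sum_{\ell\sim k}c_{k\ell}\,d^2(U_k,U_\ell)$.

Three rates compete. A signal of strength $\omega_k$ attracts agent $k$ at rate $\mu\omega_k$, and its neighbors attract it at rate $\alpha$. Unit-variance noise erases its current frame at rate $\mu^2n/2$, through the quadratic term of (3). We therefore set

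$$h\triangleq\frac{\mu^2n}{2},\qquad a\triangleq\frac\alpha h,\qquad \beta_k\triangleq\frac{\mu\omega_k}{h},\qquad B\triangleq\operatorname{diag}(\beta_k). \tag{6}$$

For a $K\times K$ correlation matrix $Q$, let $\bar P(Q)=\frac12\sum_k\sum_{\ell\sim k}c_{k\ell}\arccos^2Q_{k\ell}$. The derivative of $\frac12\arccos^2q$ at $q=\cos\theta$ is $-\theta/\sin\theta$, which increases with $q$. Thus $\bar P$ is convex. The first program describes the network before it finds the signal:

$$Q^\circ\triangleq\arg\min\{a\bar P(Q)-\log\det Q\ :\ Q\succ0,\ Q_{kk}=1\}. \tag{7}$$

The minimizer exists and is unique, since the objective is strictly convex and diverges at singular matrices. Define

$$H^\circ\triangleq(Q^\circ)^{-1},\qquad \Gamma\triangleq\lambda_{\max}(Q^\circ),\qquad \rho\triangleq\lambda_{\max}(B-H^\circ). \tag{8}$$

The second program describes the steady state:

$$F^\star\triangleq\min\{a\bar P(S+N)-\operatorname{tr}(BN)-\log\det S\ :\ S\succ0,\ N\succeq0,\ (S+N)_{kk}=1\}. \tag{9}$$

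## 5. Theoretical analysis

We first reduce (4)–(5) to a differential equation and study its equilibria. We then examine how the graph shapes $Q^\circ$, and finally state the performance theorem.

### 5.1. Assumptions and auxiliary results

The following assumptions hold throughout.

**Assumption 5.1 (Graph).** The matrix $C$ is symmetric, nonnegative and stochastic, and its graph is connected.

**Assumption 5.2 (Data and initialization).** The samples $x_{k,t}\sim\mathcal N(0,I_n+\omega_kVV^T)$ are independent, where $V\in\mathbb R^{n\times p}$ is a frame and $\omega_k\ge0$. All agents start from one uniformly random frame, independent of the data.

**Assumption 5.3 (Scaling).** As $n\to\infty$, the quantities $K$, $p$, $C$, $a>0$ and $B$ are fixed, and $\delta\triangleq\mu n/2\to0$ at an arbitrary rate.

Since $\omega_k=\delta\beta_k$, the signal is weak. Agents with $\omega_k=0$ observe pure noise. We use the following form of the Perron–Frobenius theorem.

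**Lemma 5.4.** *Let $H$ be symmetric, with negative entries on the edges of a connected graph and zeros in the other off-diagonal positions. Its smallest eigenvalue is simple and has a positive eigenvector. No other eigenvalue has a nonnegative eigenvector. If $H\succ0$, all entries of $H^{-1}$ are positive.*

With $Q^\circ_{k\ell}=\cos\theta_{k\ell}$, the optimality condition of (7) is

$$H^\circ_{k\ell}=-a\,c_{k\ell}\,\theta_{k\ell}/\sin\theta_{k\ell}\qquad(k\neq\ell). \tag{10}$$

By Lemma 5.4, $Q^\circ$ has positive entries. Hence $1<\Gamma<K$ for $K\ge2$, and

$$a\,c_{k\ell}\le-H^\circ_{k\ell}\le\tfrac\pi2\,a\,c_{k\ell}\qquad(k\neq \ell). \tag{11}$$

Also, $\rho$ is a simple eigenvalue of $B-H^\circ$, with a positive unit eigenvector $\psi$.

Given edge conductances $w_{k\ell}$, the *effective conductance* between $i$ and $j$ is the minimum of $\sum_{k<\ell}w_{k\ell}(f_k-f_\ell)^2$ subject to $f_i-f_j=1$. Its reciprocal, the *effective resistance*, is a metric (Lyons & Peres, 2016). We write $R_{ij}$ for the resistance when $w=c$, and $R_{\max}$ for its largest value.

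### 5.2. Preliminary lemmas

The *state* $X=(Q,M)$ consists of the blocks $Q_{k\ell}=U_k^TU_\ell$ and $M_k=U_k^TV$. It lies in the affine space of pairs with $M\in\mathbb R^{Kp\times p}$ and $Q$ symmetric with identity diagonal blocks. Put $S=Q-MM^T$. Let $\mathcal D$ be the open set on which $Q_{k\ell}$ is invertible for every edge. A $K\times K$ matrix acts on block matrices through its Kronecker product with $I_p$.

On $\mathcal D$, define $T=\operatorname{diag}(T_k)$ with $T_k=I+\delta\beta_kM_kM_k^T$. Define a symmetric block matrix $H=H(X)$, whose nonzero blocks are

$$H_{k\ell}=-ac_{k\ell}\Phi(Q_{k\ell})\quad(\ell\sim k),\qquad H_{kk}=T_k+\beta_kM_kM_k^T+a\sum_{\ell\sim k}c_{k\ell}Q_{k\ell}\Phi(Q_{k\ell})^T.$$

Let $\varphi_\delta^s$ be the flow of

$$\dot M=(B-H)M,\qquad \dot S=2T-HS-SH. \tag{12}$$

The choice of $H_{kk}$ keeps $Q_{kk}=I$. The point $X^\circ=(Q^\circ\otimes I,0)$ is an equilibrium, with $H(X^\circ)=H^\circ\otimes I$. Let $X(s)$ denote the state of the algorithm at iteration $\lfloor s/h\rfloor$.

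**Lemma 5.5.** *Fix $A,\epsilon>0$ and a compact set $\mathcal K\subset\mathcal D$. With probability tending to one,*

$$\sup_{0\le s\le1}\|X(j+s)-\varphi_\delta^s(X(j))\|\le n^{-1/2+\epsilon}$$

*for every integer $0\le j\le n^A$ such that $\varphi^s_\delta(X(j))\in\mathcal K$ for $0\le s\le1$.*

*Proof.* Appendix A.1. □

Adding an entropy term to the penalty and the risk produces a Lyapunov function. For $S\succ0$, let

$$F(X)\triangleq aP-\operatorname{tr}(M^TBM)-\log\det S,$$

where $P$ is computed from the singular values of the blocks $Q_{k\ell}$.

**Lemma 5.6.** *For $\delta=0$, solutions of (12) with $S\succ0$ satisfy*

$$\dot F=-2\|(H-S^{-1})S^{1/2}\|^2-2\|(H-B)M\|^2.$$

*Moreover, $\dot F=0$ only at critical points of $F$.*

*Proof.* Appendix A.2. □

For $p=1$, call a state *positive* if $S\succeq0$, the entries of $S$ are positive, and those of $M$ are nonnegative.

**Lemma 5.7.** *Program (9) has a unique minimizer, of the form $(S^\star,mm^T)$. If $\rho\le0$, then $m=0$ and $S^\star=Q^\circ$. If $\rho>0$, then $m$ can be taken entrywise positive. Put $Q^\star=S^\star+mm^T$.*

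*For $p=1$ and $\delta=0$, a solution of (12) from a positive state exists for all time. It converges to $X^\circ$ if $M(0)=0$. It converges to $(Q^\star,m)$ if $\rho>0$ and $M(0)\ne0$.*

*Proof.* Appendix A.3. □

For $p>1$, aligning neighboring frames around a cycle may leave a net rotation, and $P$ is not convex in $Q$. The next lemma shows that such rotations never lower $F$ below the scalar optimum.

**Lemma 5.8.** *For every $p$ and every state with $S\succ0$, we have $F\ge pF^\star$. Equality holds exactly on*

$$\mathcal O\triangleq\{X:\ Q_{k\ell}=Q^\star_{k\ell}O_kO_\ell^T,\ \ M_k=m_kO_k\ \text{ for some orthogonal }O_1,\dots,O_K\}.$$

*Proof.* Appendix A.4. □

### 5.3. Network agreement

The entries of $Q^\circ$ measure how far agreement spreads against the noise. They obey an exact electrical identity.

**Lemma 5.9.** *Fix $i\ne j$ and let $u_k=Q^\circ_{ik}+Q^\circ_{jk}$. For the edge conductances $-H^\circ_{k\ell}u_ku_\ell$, the effective conductance between $i$ and $j$ equals*

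$$Q^\circ_{ij}\,\frac{1+Q^\circ_{ij}}{1-Q^\circ_{ij}}. \tag{13}$$

*Proof.* Appendix A.5. □

The conductances in this lemma depend on the correlations themselves. Weak agreement therefore lowers the conductance, which weakens agreement at larger distances. This feedback gives part (c) of the next theorem.

**Theorem 5.10.** *The cooperation gain has the following properties.*

*(a) On every network,*

$$\Gamma\le\max_k\sum_{\ell=1}^K\frac{2\pi a}{2\pi a+R_{k\ell}}.$$

*If $a>\frac32R_{\max}$, then also*

$$\Gamma\ge\Big(1-\frac{3R_{\max}}{4a}\Big)K.$$

*(b) Consider a family of vertex-transitive weighted networks whose nonzero weights are bounded below. There is an $a$ with $\inf\Gamma/K>0$ over the family if and only if $R_{\max}$ is bounded over the family.*

*(c) Suppose the agents have positions in the plane, neighbors are at distance at most one, and every unit disc contains at most $\nu$ agents. Then, for every $K$ and all weights,*

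$$\Gamma\le\exp\big(L_0\,\nu\,(1+a)\big),$$

*where $L_0$ is an absolute constant.*

*Proof.* Appendix B.1. □

Since $R_{\max}\le2/(1-\lambda_2(C))$, a uniform spectral gap is enough for a linear gain at large fixed $a$. It is not necessary. On three-dimensional grids the gap is of order $K^{-2/3}$, while $R_{\max}$ stays bounded.

### 5.4. Learning threshold and steady state

We can now state the main result.

**Theorem 5.11.** *Fix $\epsilon\in(0,1)$ and $A>0$. Say that the network is* settled *at iteration $t$ if, for all $k$ and $\ell$:*

- *every principal angle between $U_{k,t}$ and $V$ is within $\epsilon$ of $\arccos m_k$;*
- *every principal angle between $U_{k,t}$ and $U_{\ell,t}$ is within $\epsilon$ of $\arccos Q^\star_{k\ell}$.*

*With probability tending to one, the following statements hold.*

*(a) If $\rho\le0$, then $\max_k\|U_{k,t}^TV\|\le\epsilon$ for all $t\le n^A/h$. The network is settled for $s_0/h\le t\le n^A/h$, where $s_0$ does not depend on $n$.*

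*(b) If $\rho>0$, let*

$$t^\star\triangleq\frac{\log n}{\rho\,\mu^2n}.$$

*Then $\max_k\|U_{k,t}^TV\|\le\epsilon$ for all $t\le(1-\epsilon)t^\star$, and the network is settled for $(1+\epsilon)t^\star\le t\le n^A/h$.*

*Proof.* Appendix B.2. □

In particular, the limiting steady-state mean square deviation (MSD) is

$$\mathrm{MSD}=\frac1K\sum_kd^2(U_k,V)=\frac pK\sum_k\arccos^2m_k. \tag{14}$$

The transition is collective. Either no agent learns, or all agents learn at the same time to leading order, including those that observe only noise. When $\rho\le0$, even the joint state of the network carries no usable estimate.

**Corollary 5.12.** *Let $\rho\le0$, let $V$ be uniformly random, and let $1/h\ll t\le n^A/h$. Every frame $\widehat V$ computed from $U_{1,t},\dots,U_{K,t}$ satisfies $\|\widehat V^TV\|\to0$ in probability.*

*Proof.* Appendix B.3. □

For comparison, take Euclidean diffusion with a common quadratic cost and additive noise. The average of the iterates follows the centralized recursion on every graph, so one final averaging step restores centralized performance. Corollary 5.12 rules out any such repair on $\mathcal G_n^p$.

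## 6. Examples and applications

We specialize the results to identical agents, and then to rings and grids.

### 6.1. Identical agents

Let $\omega_k=\omega$ and $\beta=2\omega/(\mu n)$. As a baseline, consider one processor that averages $n_b$ independent gradients per iteration, with the same $\mu$. The non-cooperative and centralized strategies correspond to $n_b=1$ and $n_b=K$.

**Corollary 6.1.** *The network learns if and only if $\mu<2\Gamma\omega/n$, and then*

$$t^\star=\frac{\log n}{2\mu\omega-\mu^2n/\Gamma}.$$

*The baseline obeys the same formulas with $n_b$ in place of $\Gamma$. If $K\ge2$ and the network learns, every agent has a strictly smaller limiting error than it would have alone, and the MSD (14) is strictly larger than the centralized one.*

*Proof.* Appendix B.3. □

This is the ordering observed by Wang et al. (2025a). For $1/K<\beta\le1/\Gamma$ the difference is qualitative: the centralized strategy learns and the network does not.

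### 6.2. Rings and grids

Take the $d$-dimensional periodic grid with $K$ vertices, equal side lengths, and weight $1/(2d)$ on each edge. For $d\ge3$, let $r_d$ be the return probability of simple random walk on $\mathbb Z^d$. Set

$$\theta_d=\arccos r_d,\qquad a_d=\frac1{\theta_d\tan(\theta_d/2)}.$$

For example, $r_3\approx0.3405$ gives $a_3\approx1.17$. Set $a_1=a_2=\infty$.

**Theorem 6.2.** *Fix $a$ and let $K\to\infty$.*

*(a) If $a<a_d$, then $\Gamma$ converges to a finite limit $\Gamma_\infty$. As $a\to\infty$, we have $\Gamma_\infty\sim2a$ for $d=1$ and $\log\Gamma_\infty\sim\pi a$ for $d=2$.*

*(b) If $d\ge3$ and $a\ge a_d$, let $\theta_a\in(0,\pi/2)$ solve $a\,\theta_a\tan(\theta_a/2)=1$. Then*

$$\frac\Gamma K\to\frac{\cos\theta_a-r_d}{1-r_d}.$$

*Proof.* Appendix B.4. □

The gain is thus linear in $K$ exactly when $\alpha>a_d\,\mu^2n/2$. The case $d=2$ shows that the exponential dependence on $a$ in Theorem 5.10(c) is of the right order.

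## 7. Conclusions

For spiked PCA in high dimension, the threshold, learning time and steady state of Riemannian diffusion adaptation are determined by two convex programs on the graph. The analysis is global because the geodesic penalty is convex in the correlations between aligned agents. The cooperation gain is linear on networks of small effective resistance and bounded on sensor networks in the plane. Appendix C discusses the scope of these results.

## A. Proofs of the lemmas

### A.1. Lemma 5.5

Write $\mathbb E_t$ for expectation given the past, $\Delta$ for a one-iteration increment, and $\Xi_\delta$ for the vector field (12) in the coordinates $(Q,M)$. Note that $n\mu^2=2h$, $h=\mu\delta=o(\mu)$ and $\sqrt h=o(n^{-1/2})$. We establish three estimates:

$$\mathbb E_t\|\Delta X\|^q=O(\mu^q)\quad\text{for each }q\ge1, \tag{15}$$

$$\operatorname{Cov}_t(\Delta M)=\mu^2(I+o(1))\quad\text{when }\|M_t\|=o(1), \tag{16}$$

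$$\mathbb E_t\Delta X=h\,\Xi_\delta(X_t)+o(hn^{-1/2})\quad\text{uniformly on compact subsets of }\mathcal D. \tag{17}$$

The adaptation vector is $\xi_k=\mu z_ky_k^T$, where $y_k=U_k^Tx_k$ and $z_k=(I-U_kU_k^T)x_k$. In every $L^q$, we have $\xi_k=O(\sqrt h)$, and $\xi_k^TY=O(\mu)$ for each frame $Y$ determined by the past. The combination step moves each frame by $O(h)$, since (2) is bounded. Hence $\Delta U_k=\xi_k+O(h)$ in $L^q$, and

$$\Delta M_k=\xi_k^TV+O(h),\qquad\Delta Q_{k\ell}=\xi_k^TU_\ell+U_k^T\xi_\ell+O(h).$$

This proves (15). If $M_t=o(1)$, the Gaussian vectors $(y_k,V^Tz_k)$ have covariance $I_{2p}+o(1)$. They are conditionally independent over $k$, which proves (16).

Direct computation, with Wick's formula for the second moment, gives

$$\mathbb E_t\xi_k=h\beta_k(V-U_kM_k)M_k^T,\qquad \mathbb E_t\xi_k^T\xi_k=\mu^2\,\mathbb E_t\big[\|z_k\|^2y_ky_k^T\big]=2hT_k+O(h/n).$$

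On compact subsets of $\mathcal D$, formula (2) is Lipschitz near $(U_k,U_\ell)$, uniformly in $n$. It is also bounded everywhere. So evaluating the logarithms in (5) at the frames $U$ instead of $\phi$ changes the update by $O(h^{3/2})$ in $L^1$. With $\mathbf U=[U_1,\dots,U_K]$, (2) and (3) now yield

$$\mathbb E_t\Delta\mathbf U=h(VM^TB-\mathbf UH)+O(h/n+h^{3/2}),$$

$$\mathbb E_t[\Delta\mathbf U^T\Delta\mathbf U]=2hT+O(h/n+h^{3/2}).$$

Thus $M=\mathbf U^TV$ has drift $(B-H)M$, and $Q=\mathbf U^T\mathbf U$ has drift

$$2T-HQ-QH+BMM^T+MM^TB.$$

This is (12), so (17) holds.

By (15) and the Burkholder and Minkowski inequalities, the maximum of the martingale part of $X$ over $O(1/h)$ iterations has $L^q$ norm $O(\mu h^{-1/2})=O(n^{-1/2})$. Take $q$ large. Markov's inequality and a union bound show that, with probability tending to one, this maximum is at most $n^{-1/2+\epsilon/2}$ on every unit interval up to time $n^A+1$. The lemma follows from (17) and Grönwall's inequality on a compact neighborhood of $\mathcal K$.

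### A.2. Lemma 5.6

The gradient of $\frac12\|\Theta\|^2$ is $-\Phi$, and $dQ_{kk}=0$. Hence $a\,dP=\operatorname{tr}(H\,dQ)$. With $G=H-S^{-1}$ and $Q=S+MM^T$,

$$dF=\operatorname{tr}(G\,dS)+2\operatorname{tr}\big(M^T(H-B)\,dM\big). \tag{18}$$

For $\delta=0$, (12) reads $\dot S=-GS-SG$ and $\dot M=-(H-B)M$. Substitution gives the formula for $\dot F$. If $\dot F=0$, both coefficients in (18) vanish.

### A.3. Lemma 5.7

Let $p=1$ and $\delta=0$.

**An optimality certificate.** Call a positive state *certified* if

$$H=S^{-1},\qquad H\succeq B,\qquad(H-B)M=0. \tag{19}$$

For such a state, put $e_0=a\bar P(Q)-\operatorname{tr}(HQ)$. Convexity gives $a\bar P(Q')\ge e_0+\operatorname{tr}(HQ')$ for every correlation matrix $Q'$. So the objective of (9) at a feasible pair $(S',N')$ is at least

$$e_0+\big[\operatorname{tr}(HS')-\log\det S'\big]+\operatorname{tr}\big((H-B)N'\big)\ \ge\ e_0+K+\log\det H. \tag{20}$$

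The pair $(S,MM^T)$ attains this bound. Any minimizer must have $S'=H^{-1}$ and $(H-B)N'=0$. By Lemma 5.4, the kernel of $H-B$ is trivial or is spanned by a positive vector. The diagonal constraint therefore determines $N'$. Thus a certified state gives the unique minimizer, and there is at most one certified state. If $\rho\le0$, then $X^\circ$ is certified.

**Positivity.** Let $\Psi(s,r)$ be the propagator of $\dot v=-Hv$ along a solution that starts from a positive state. Then

$$S(s)=\Psi(s,0)S(0)\Psi(s,0)^T+2\int_0^s\Psi(s,r)\Psi(s,r)^T\,dr. \tag{21}$$

So $S\succeq0$, $Q$ is a correlation matrix, and $H$ is bounded. While the solution is in $\mathcal D$, its edge entries stay positive, and $-H_{k\ell}\ge ac_{k\ell}$ for $k\ne\ell$. Consequently $\Psi(s,r)\ge e^{(s-r)(aC-LI)}$ entrywise, for a constant $L$. The linear equation for $M$ likewise preserves nonnegativity.

By (21), the entries of $S$ are bounded below on $[0,1]$. For $s\ge1$, the integral over $[s-1,s]$ bounds both the entries and the eigenvalues of $S$ below by a positive constant. The solution is therefore global. For $s\ge1$, it stays in a compact subset of $\mathcal D\cap\{S\succ0\}$.

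**Convergence.** By Lemma 5.6 and LaSalle's principle, the limit set is connected, and its points satisfy $H=S^{-1}$ and $(H-B)M=0$. Such a point with $M=0$ satisfies (10), so it is $X^\circ$. Such a point with $M\ne0$ has $M>0$ and is certified, by Lemma 5.4. There are at most two candidates, so the solution converges.

If $M(0)=0$, the limit is $X^\circ$. Suppose that $\rho>0$ and $M(0)\ne0$. Since $M\ge0$, we have $\|M\|\le\psi^TM/\min_k\psi_k$. Hence

$$\frac d{ds}\log\psi^TM=\rho+O(\|H-H^\circ\|). \tag{22}$$

This excludes convergence to $X^\circ$. So a certified state with $M>0$ exists, and it is the limit.

### A.4. Lemma 5.8

In this proof, $H=(S^\star)^{-1}$ and $e_0$ refer to the certified scalar state. Let $X'=(Q',M')$ be any state with $S'\succ0$. For each edge, choose an orthogonal polar factor $O_{k\ell}$ of $Q'_{k\ell}$, with $O_{\ell k}=O_{k\ell}^T$. Then $\operatorname{tr}(O_{k\ell}^TQ'_{k\ell})$ is the sum of the singular values of $Q'_{k\ell}$. Let $H^O$ have blocks $H_{k\ell}O_{k\ell}$, where $O_{kk}=I$.

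Apply the tangent-line bound for $\frac12\arccos^2$ at $Q^\star_{k\ell}$ to each singular value of $Q'_{k\ell}$. Summing gives $aP\ge pe_0+\operatorname{tr}(H^OQ')$, and so

$$F(X')\ge pe_0+\big[\operatorname{tr}(H^OS')-\log\det S'\big]+\operatorname{tr}\big(M'^T(H^O-B)M'\big). \tag{23}$$

For $v=(v_k)\in\mathbb R^{Kp}$, let $\bar v_k=\|v_k\|$. The off-diagonal entries of $H$ are nonpositive, so $v^TH^Ov\ge\bar v^TH\bar v$. Hence $H^O\succ0$ and $H^O\succeq B$.

Write $H=D^{1/2}(I-\Lambda)D^{1/2}$, where $D$ is the diagonal of $H$. The matrix $\Lambda$ is nonnegative and has spectral radius below one. The same comparison of quadratic forms bounds the spectral radius of its block version $\Lambda^O$. Expanding the logarithms gives

$$\log\det H^O-p\log\det H=\sum_{j\ge1}\frac1j\sum_{k_1,\dots,k_j}\Lambda_{k_1k_2}\cdots\Lambda_{k_jk_1}\big(p-\operatorname{tr}(O_{k_1k_2}\cdots O_{k_jk_1})\big)\ge0.$$

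The bracket in (23) is at least $Kp+\log\det H^O$. Together with (20), this proves $F(X')\ge pF^\star$.

Equality forces the product of the $O_{k\ell}$ along every closed walk to be $I$. Then $O_{k\ell}=O_kO_\ell^T$ for some orthogonal matrices $O_k$. After changing the basis of each frame, we may assume that $H^O=H\otimes I$. Equality now gives $S'=S^\star\otimes I$ and $(H-B)M'=0$. The diagonal constraint gives $M'_kM_k'^T=m_k^2I$. Therefore $M'_k=m_kO$ for a single orthogonal $O$, and $X'\in\mathcal O$. Direct substitution shows that $F=pF^\star$ on $\mathcal O$.

### A.5. Lemma 5.9

Let $f_k=Q^\circ_{ik}/u_k$ and $w_{k\ell}=-H^\circ_{k\ell}u_ku_\ell$. We have $H^\circ u=e_i+e_j$ and $H^\circ(uf)=e_i$, where $uf$ is the entrywise product. Thus

$$\sum_{\ell\ne k} w_{k\ell}(f_k-f_\ell)=u_k[H^\circ(uf)]_k-u_kf_k[H^\circ u]_k=Q^\circ_{ij}\,(\mathbb 1_{k=i}-\mathbb 1_{k=j}).$$

So $f$ is the potential of a current $Q^\circ_{ij}$ from $i$ to $j$. The voltage is $f_i-f_j=(1-Q^\circ_{ij})/(1+Q^\circ_{ij})$. Dividing the current by the voltage gives (13).

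## B. Proofs of the theorems

### B.1. Theorem 5.10

**Part (a).** By (11) and $u_k\le2$, the conductances in Lemma 5.9 are at most $2\pi ac_{k\ell}$. Hence $Q^\circ_{ij}/(1-Q^\circ_{ij})\le2\pi a/R_{ij}$. The upper bound follows, because $\Gamma$ is at most the largest row sum of $Q^\circ$.

For the lower bound, let $q$ be the smallest entry of $Q^\circ$. Apply Lemma 5.9 to a pair that attains it. The conductances are at least $4q^2ac_{k\ell}$, so

$$\frac{4q(1-q)}{1+q}\le\frac{R_{\max}}a. \tag{24}$$

The left side equals $2/3$ at $q=1/2$. So $q\ne1/2$ whenever $a>\frac32R_{\max}$.

The implicit function theorem shows that $q$ is continuous in $a$. Compare $Q^\circ$ with $(1-1/a)\mathbf 1\mathbf 1^T+I/a$ in (7), and use $\det Q^\circ\le1$. This gives $a\bar P(Q^\circ)=O(\log a)$ as $a\to\infty$. Since the graph is connected, $q\to1$. Therefore $q>1/2$ for all $a>\frac32R_{\max}$. Now (24) gives $1-q\le3R_{\max}/(4a)$, and $\Gamma\ge\mathbf 1^TQ^\circ\mathbf 1/K\ge qK$.

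**Part (b).** Sufficiency follows from (a). Conversely, suppose that $\Gamma\ge\epsilon K$, and let $r=4\pi a/\epsilon$. By (a) and transitivity, every resistance ball of radius $r$ contains at least $\epsilon K/2$ agents. So at most $2/\epsilon$ agents can be at pairwise resistance greater than $2r$.

If the nonzero weights are at least $c_0$, neighbors are at resistance at most $1/c_0$. A path that joins a pair attaining $R_{\max}$ then contains $\lfloor R_{\max}/(3r+1/c_0)\rfloor$ agents at pairwise resistance at least $3r$. Hence $R_{\max}$ is bounded.

**Part (c).** Let $g_j$ be the largest $Q^\circ_{k\ell}$ over pairs at Euclidean distance at least $4^j$, with $g_j=0$ if there is no such pair. Fix agents $i,i'$ at distance at least $4^J$.

For $1\le j<J$, let $f_j$ be the radial function about $i$ that equals $0$ up to radius $1.5\cdot4^j$, equals $1$ beyond radius $2.5\cdot4^j$, and is linear in between. An edge on which $f_j$ varies has both ends at distance between $4^j$ and $3\cdot4^j$ from $i$. Both ends are then at distance at least $4^j$ from $i'$. So $u\le2g_j$ there, where $u$ is the vector of Lemma 5.9 for the pair $(i,i')$.

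This annulus contains $O(\nu16^j)$ agents. Along an edge, $f_j$ changes by at most $4^{-j}$. By (11) and the stochasticity of $C$, the energy of $f_j$ is at most $Dg_j^2$, where $D\ge1$ is an absolute multiple of $\nu(1+a)$.

The annuli are disjoint. The convex combination of the $f_j$ with weights proportional to $g_j^{-2}$ therefore has energy at most $D/\sum_jg_j^{-2}$. By (13), this bounds $Q^\circ_{ii'}$. The nondecreasing sequence $v_j=1/g_j\in[1,\infty]$ thus satisfies

$$v_J\ge\frac1D\sum_{j=1}^{J-1}v_j^2. \tag{25}$$

If $v_j\ge2^b$, then (25) gives $v_{j+r}\ge2^{b+1}$ for $r=\lceil2^{1-b}D\rceil$. Starting from $v_1\ge1$, we reach $v_{J_0}\ge2D$ for some

$$J_0\le1+4D+\lceil\log_2(2D)\rceil\le7D.$$

Inequality (25) also gives $v_{j+1}/D\ge(v_j/D)^2$, so $g_{J_0+b}\le2^{-2^b}$ for $b\ge0$. Every row sum of $Q^\circ$ is then at most

$$O(\nu16^{J_0})\Big(1+\sum_{b\ge0}16^{b+1}2^{-2^b}\Big)\le\exp\big(L_0\nu(1+a)\big).$$

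### B.2. Theorem 5.11

The initial overlap $\sqrt n\,M_0$ is tight. By conditioning and passing to subsequences, it suffices to treat deterministic initial frames for which $\sqrt n\,M_0$ converges. A bound containing $n^{o(1)}$ means that, for every $\epsilon'>0$, the bound with $n^{\epsilon'}$ holds with probability tending to one.

Let $(q(s),0)$ be the scalar solution of (12) with $q(0)=\mathbf 1\mathbf 1^T$. It does not depend on $\delta$, and $q(s)\to Q^\circ$ by Lemma 5.7. Then $y^\circ(s)=(q(s)\otimes I,0)$ solves (12) for every $p$.

**Step 1: trapping, and part (a).** Let $\mathcal N$ be an open neighborhood of $\mathcal O$, small enough that the angle conditions of the theorem hold in it. If $\rho\le0$, also require $\|M\|<\epsilon$ in $\mathcal N$. The sublevel sets of $F$ are compact. By Lemma 5.8, for small $\eta_0>0$,

$$\mathcal L=\{F\le pF^\star+\eta_0\}\subset\mathcal N\cap\mathcal D.$$

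By Sard's theorem, we may take $pF^\star+\eta_0$ to be a regular value of $F$. We call such a set $\mathcal L$ a *trap*.

By Lemma 5.6, $\dot F<0$ on the boundary of $\mathcal L$ for $\delta=0$. By compactness, the same holds for small $\delta$. So $\mathcal L$ is forward invariant, and $\varphi^1_\delta(\mathcal L)$ lies in a fixed compact subset of its interior. Lemma 5.5 then shows that, once $X(j)\in\mathcal L$ at an integer time $j$, we have $X(s)\in\mathcal N$ for $j\le s\le n^A$.

If $\rho\le0$, then $X^\circ\in\mathcal O$. So $y^\circ(s_0)$ is interior to $\mathcal L$ for a fixed integer $s_0$. Lemma 5.5 gives $X-y^\circ\to0$ uniformly on $[0,s_0]$, which proves (a).

From now on, let $\rho>0$ and $s^\star=ht^\star=\log n/(2\rho)$.

**Step 2: propagation of errors.** The flow commutes with $M\mapsto-M$. Its Jacobian at $X^\circ$ is therefore block diagonal. The $M$-block is $B-H^\circ$, with largest eigenvalue $\rho$.

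On $\{M=0\}$, the equation is $\dot Q=-(GQ+QG)$. By (18), this is the gradient flow of $F$ for the metric $\langle Y,\mathcal S_Q^{-1}Y\rangle$, where $\mathcal S_QG=GQ+QG$. By Lemma 5.8 with $B=0$, the point $X^\circ$ minimizes $F$ on this set. So the $Q$-block has real nonpositive eigenvalues. For $p=1$ they are negative, since (7) has a positive definite Hessian. In particular, $q(s)=Q^\circ+O(e^{-\lambda s})$ for some $\lambda>0$.

This gives the following comparison principle. Let $g$ be either the time-one map, with $r=\rho$, or its restriction to $\{M=0\}$, with $r=0$. Let $y_0,\dots,y_J$ be an orbit of $g$, with $J=O(\log n)$. Assume that:

- its trajectory stays in a fixed compact subset of $\mathcal D$;
- for each neighborhood of $X^\circ$, only $o(\log n)$ of the points $y_j$ lie outside it.

Suppose that $\|Y_0-y_0\|\le\varepsilon_n$, and that $\|Y_{j+1}-g(Y_j)\|\le\varepsilon_n$ whenever $Y_j$ is within a small fixed distance of $y_j$. If $\varepsilon_ne^{rJ}$ is bounded by a negative power of $n$, then

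$$\|Y_j-y_j\|\le n^{o(1)}\varepsilon_ne^{rj}\qquad(j\le J). \tag{26}$$

To prove this, fix $\epsilon'>0$. In a suitable norm, $g$ has Lipschitz constant at most $e^{r+\epsilon'}$ near $X^\circ$, for small $\delta$. Near the rest of the orbit, it has a fixed Lipschitz constant $L$. By induction, the error is $O\big((j+1)\varepsilon_ne^{(r+\epsilon')j}L^{o(\log n)}\big)$. For small $\epsilon'$ this tends to zero, which closes the induction and gives (26).

Apply (26) to $y^\circ$, using Lemma 5.5. We obtain

$$\|X(s)-y^\circ(s)\|\le n^{-1/2+o(1)}e^{\rho s}\qquad\text{for }s\le(1-\epsilon)s^\star. \tag{27}$$

This holds for every fixed $\epsilon>0$ and proves the first claim of (b).

**Step 3: the direction of escape.** Let $s_1=\lfloor s^\star/4\rfloor$ and $\kappa=n^{-1/2}e^{\rho s_1}\asymp n^{-3/8}$. We show that, for some $\sigma\in(0,1/8)$,

$$X(s_1)=\big(q(s_1)\otimes I,\ \kappa\,\psi\otimes Z\big)+O(n^{-3/8-\sigma}), \tag{28}$$

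where the $p\times p$ matrix $Z$ converges in law to an almost surely invertible matrix.

By (27), $\|M\|\le n^{-3/8+o(1)}$ up to time $s_1$. The $Q$-component of the time-one map is even in $M$. Setting $M=0$ therefore changes it by at most $n^{-3/4+o(1)}$. Applying (26) with $r=0$ gives

$$\|Q(s_1)-q(s_1)\otimes I\|\le n^{-1/2+o(1)}.$$

Let $\bar H(s)$ be the scalar matrix $H$ at $(q(s),0)$, so that $\bar H(s)=H^\circ+O(e^{-\lambda s})$. By (17) and (27), for $th\le s_1$,

$$M_{t+1}=M_t+h\big(B-\bar H(th)\big)M_t+E_{t+1}+o(hn^{-1/2}), \tag{29}$$

where $E_{t+1}$ is a martingale difference. Consider the integral equation

$$\zeta(s)=\psi+\int_s^\infty e^{(B-H^\circ-\rho I)(r-s)}\big(H^\circ-\bar H(r)\big)\zeta(r)\,dr.$$

Since $B-H^\circ\preceq\rho I$, the contraction principle gives a bounded solution for large $s$, with $\zeta(s)=\psi+O(e^{-\lambda s})$. The vector $w(s)=e^{-\rho s}\zeta(s)$ solves $\dot w=-(B-\bar H)w$. We extend it to all $s\ge0$ by this equation.

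Set $Z_t=\sqrt n\sum_kw_k(th)M_{k,t}$, and let $Z=Z_{t_1}$ with $t_1=\lfloor s_1/h\rfloor$. The drift in (29) cancels against $\dot w$. By (27), the discretization errors sum to $hn^{o(1)}$. The remainders in (29) sum to $o(1)$, since $w$ is integrable. Hence

$$Z=Z_0+\sqrt n\sum_{t=1}^{t_1}\sum_kw_k(th)E_{k,t}+o(1).$$

By (16) and $n\mu^2=2h$, the conditional covariances of the summands add up, in probability, to $\big(2\int_0^\infty\|w\|^2ds\big)I$. By (15), their fourth moments add up to $O(h)$. The martingale central limit theorem therefore applies (Hall & Heyde, 1980, Corollary 3.1). It shows that $Z$ converges in law to a constant plus a matrix of independent nondegenerate Gaussians. This limit is almost surely invertible.

It remains to bound the component of $M$ orthogonal to $\psi$. For $j<s_1$, Lemma 5.5 and (27) give

$$M(j+1)=e^{B-H^\circ}M(j)+n^{-1/2+o(1)}\,O\big(1+e^{(\rho-\lambda)j}\big).$$

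Since $\rho$ is simple, that component has norm at most $n^{-1/2+o(1)}e^{\rho's_1}$ at time $s_1$, for some $\rho'<\rho$. Together with $\zeta(s_1)=\psi+O(e^{-\lambda s_1})$, this proves (28).

**Step 4: arrival at the steady state.** Write a singular value decomposition $Z=O\operatorname{diag}(z_i)O'^T$. Outside an event of arbitrarily small probability, the $z_i$ lie in a fixed compact subset of $(0,\infty)$. Let $(Q^{(i)},M^{(i)})$ be the scalar solution of (12) that starts from $(q(s_1),\kappa z_i\psi)$ at time $s_1$. Then

$$Q_{k\ell}=O\operatorname{diag}_i\big(Q^{(i)}_{k\ell}\big)O^T,\qquad M_k=O\operatorname{diag}_i\big(M^{(i)}_k\big)O'^T$$

defines a solution $y(s)$ of (12). It starts from the main term of (28), and $F(y)$ is the sum of the $p$ scalar values of $F$.

Fix a small $\eta>0$, and let $\tau_i$ be the first time at which $\|M^{(i)}\|=\eta$. For $p=1$, the equilibrium $Q^\circ$ is exponentially stable on $\{M=0\}$, and $M$ enters the $Q$-equation at second order. Hence $\|Q^{(i)}-Q^\circ\|=O(\eta^2)+o(1)$ until time $\tau_i$. The vector $M^{(i)}$ stays positive, so (22) applies and gives

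$$\tau_i=\big(1+O(\eta^2)+o(1)\big)s^\star. \tag{30}$$

At time $\tau_i$, the scalar state lies in a compact set of positive states with $M\neq0$. This set depends only on $\eta$.

Choose a scalar trap $\mathcal L_1$ on which $F\le F^\star+\eta_0/(2p)$. By Lemma 5.7, compactness and continuity in $\delta$, each scalar solution enters $\mathcal L_1$ by time $\tau_i+O_\eta(1)$ and stays there. In particular, $y$ remains in a fixed compact subset of $\mathcal D$.

Let $J\ge s_1$ be the first integer time at which all $p$ scalar solutions are in $\mathcal L_1$. Since (30) holds for every small $\eta$, we have $J\le(1+o(1))s^\star$. For the same reason, $y$ spends only $o(\log n)$ of the time in $[s_1,J]$ outside any given neighborhood of $X^\circ$. Now (26) and (28) give

$$\|X(J)-y(J)\|\le n^{-3/8-\sigma+o(1)}e^{\rho(J-s_1)}\le n^{-\sigma+o(1)}.$$

Since $F(y(J))\le pF^\star+\eta_0/2$, it follows that $X(J)\in\mathcal L$. Step 1 completes the proof.

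### B.3. Corollaries 5.12 and 6.1

**Corollary 5.12.** The projection of $V$ on the columns of $\mathbf U_t$ has squared norm $\operatorname{tr}(M^TQ^{-1}M)$. This tends to zero, because $X_t$ approaches $\mathcal O$ by Step 1 of Appendix B.2, and $Q^\circ$ is invertible.

The joint law of $(\mathbf U_t,V)$ is orthogonally invariant. Given $\mathbf U_t$, the law of the remaining component of $V$ is therefore invariant under rotations of the orthogonal complement. Its expected squared overlap with $\widehat V$ is at most $p^2/(n-Kp)$.

**Corollary 6.1.** For $B=\beta I$, we have $\rho=\beta-1/\Gamma$. This gives the threshold and $t^\star$.

Averaging $n_b$ gradients leaves $\mathbb E_t\xi$ unchanged. It divides $\mathbb E_t\xi^T\xi$ and the covariance (16) by $n_b$, up to the errors already allowed in Appendix A.1. The proof of Theorem 5.11 then applies with $K=1$ and with $(h,\beta,\delta)$ replaced by $(h/n_b,n_b\beta,\delta/n_b)$. This gives the stated formulas, and the limiting angles have squared sine $\min\{1,1/(n_b\beta)\}$.

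For the network, the squared sine at agent $k$ is $1-m_k^2=S^\star_{kk}<1$. By (19) and Lemma 5.4, the top eigenvalue of $S^\star$ is $1/\beta$. It is simple, with eigenvector $m>0$. For $K\ge2$, it follows that

$$S^\star_{kk}<\frac1\beta,\qquad\frac1K\operatorname{tr}S^\star>\frac1{K\beta}.$$

Both comparisons follow, since $x\mapsto\arcsin^2\sqrt x$ is increasing and convex.

### B.4. Theorem 6.2

By uniqueness, $Q^\circ$ is invariant under the symmetries of the grid. All edges thus have the same angle $\theta$. By (10), $H^\circ=b(xI+I-C)$, where $b=a\theta/\sin\theta\in[a,\pi a/2]$ and $bx=1/\Gamma$.

Let $\lambda_j$ be the eigenvalues of $I-C$, with $\lambda_0=0$. The identities $(H^\circ Q^\circ)_{kk}=1$ and $\operatorname{tr}Q^\circ=K$ become

$$b\,(x+1-\cos\theta)=1,\qquad \frac\Gamma K+\frac1{bK}\sum_{j\ne0}\frac1{x+\lambda_j}=1. \tag{31}$$

Define the lattice Green's function

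$$g(x)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{dz}{x+1-\frac1d\sum_i\cos z_i}.$$

We have $g(0)=1/(1-r_d)$ for $d\ge3$, and $g(0)=\infty$ for $d\le2$. Pass to a subsequence along which $(x,\theta)$ converges, and use the same letters for the limits.

**Case $x>0$.** Here $\Gamma$ is bounded, and (31) gives

$$b=g(x),\qquad1-\cos\theta=\frac1{g(x)}-x,\qquad a=g(x)\frac{\sin\theta}\theta. \tag{32}$$

The Cauchy–Schwarz inequality gives $-g'\ge g^2$. So the angle $\theta$ defined by (32) is nondecreasing in $x$, and the last expression in (32) is strictly decreasing in $x$. Its limit at $x=0$ is $a_d$. This case therefore forces $a<a_d$. It also determines $x$, and hence $\Gamma_\infty=1/(xg(x))$.

**Case $x=0$.** For $d\le2$, the normalized sum in (31) diverges by Fatou's lemma, which is impossible. For $d\ge3$, the singularity of the integrand is $O(\|z\|^{-2})$, so $\frac1K\sum_{j\ne0}(x+\lambda_j)^{-1}\to g(0)$. The first identity in (31) gives $a\theta\tan(\theta/2)=1$. The second gives

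$$\frac\Gamma K\to1-g(0)(1-\cos\theta)=\frac{\cos\theta-r_d}{1-r_d}.$$

This limit is nonnegative, which forces $a\ge a_d$.

For a given $a$, only one case can occur. So the limits hold along the full sequence.

Finally, let $d\le2$ and $a\to\infty$. By (32), $x\to0$, $\theta\to0$ and $g(x)\sim a$. For $d=1$, $g(x)=(x^2+2x)^{-1/2}$ gives $\Gamma_\infty\sim2a$. For $d=2$, $g(x)\sim\pi^{-1}\log(1/x)$ gives $\log\Gamma_\infty\sim\pi a$.

## C. Discussion on the limitations

The results have three main restrictions.

- **Data model.** The covariances have $p$ equal spikes on a common subspace, and the signal is weak. With unequal spikes, the directions leave the saddle at different times, and intermediate saddles would have to be analyzed. If $\delta$ does not tend to zero, $T$ depends on the state and Lemma 5.6 no longer holds exactly.

- **Order of limits.** The graph is fixed while $n\to\infty$. Theorems 5.10 and 6.2 describe how the resulting limit depends on $K$. They do not quantify how large $n$ must be for a given $K$.

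- **Time horizon.** Theorem 5.11 concerns a common random initial point and horizons of any polynomial length in rescaled time. It makes no claim about adversarial initial states or the limit $t\to\infty$ at fixed $n$.
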